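# THE MISSING FACTOR IN KOLMOGOROV'S INEQUALITY FOR INDEPENDENT SUB-GAUSSIAN VARIABLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT :** Chandra and Ghosal (1997) gave an exponential bound for the probability that the mean of independent sub-Gaussian variables exceeds its expectation by $\varepsilon$ at some time $k\ge n$. When their conditions on the later variables hold with a margin, we multiply this bound by an explicit factor, of order $n^{-1/2}$ for fixed $\varepsilon$ and a common sub-Gaussian parameter. For variables which are sub-Gaussian on the whole positive half-line, we also find the worst-case probability up to a factor $1+o(1)$ whenever the exponent tends to infinity. There the first $n$ parameters are equal, the later ones are free, and time is measured by the accumulated parameter. If the later parameters must also take the common value, the asymptotic constant is determined within a factor $5/4$.

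*Key words and phrases :* Kearns–Saul inequality; large deviations; probability inequalities; sub-Gaussian variables.

*AMS (2020) Subject Classification :* Primary 60E15; Secondary 60F10, 60G50.

## 1. INTRODUCTION

Kolmogorov (1963) gave an exponential bound for $P\{\sup_{k\ge n}|\bar X_k-p|\ge\varepsilon\}$, where $\bar X_k$ is the mean of $k$ independent and identically distributed (iid) Bernoulli($p$) variables. Refinements are due to Banjevic (1984), Young, Seaman and Marco (1987) and Giuliano Antonini, Kruglov and Volodin (2023), among others.

Chandra and Ghosal (1997) went beyond the Bernoulli case. Call a random variable (rv) $X$ SG$(\alpha,\beta)$ if $Ee^{s(X-EX)}\le e^{\alpha s^2}$ for $0\le s<\beta$. Let the $X_j$ be independent and SG$(\alpha_j,\beta_j)$, and write $\bar\alpha_n=n^{-1}\sum_{j\le n}\alpha_j$ and $\bar\alpha_{nk}=(k-n)^{-1}\sum_{n<j\le k}\alpha_j$. Their Theorem 2.2 gives

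$$P\Big\{\sup_{k\ge n}(\bar X_k-E\bar X_k)\ge\varepsilon\Big\}\le \exp[-n\varepsilon^2/(4\bar\alpha_n)] \tag{1.1}$$

if $\varepsilon/(2\bar\alpha_n)<\beta_j$ for all $j$ and $\bar\alpha_{nk}\le2\bar\alpha_n$ for all $k>n$. Howard, Ramdas, McAuliffe and Sekhon (2020, Theorem 1) enlarged the event to a line crossing and allowed dependence, with the same right hand side (RHS).

Factors which improve such exponential bounds are known under boundedness or Bernstein-type conditions; see Talagrand (1995), Bentkus (2004) and Fan, Grama and Liu (2012a,b). For one fixed iid law, exact asymptotics were found by Bahadur and Ranga Rao (1960) and, for the supremum, by Siegmund (1975). None of these results covers the whole sub-Gaussian class. The convex-order comparisons of Davis and Power (2026) and Zhang (2026) replace a sub-Gaussian rv by a normal one of larger variance, and so lose in the exponent.

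We show that independence and sub-Gaussianity suffice. Section 2 contains a maximal inequality for general independent rvs (Theorem 2.1). It yields an explicit factor for (1.1) when the conditions above hold with a margin (Theorem 2.2). Section 3 treats the best possible factor. For instance, let all $X_j$ be centred and SG$(1/2,\infty)$, fix $\varepsilon$, and define $a>0$ by $4a\tanh a=\varepsilon^2$. Then, uniformly in the laws,

$$P\Big\{\sup_{k\ge n}\bar X_k\ge\varepsilon\Big\}\le(1+o(1))\,\frac{\cosh 2a}{\sinh a}\,\frac{e^{-n\varepsilon^2/2}}{\sqrt{2\pi n}},\qquad n\to\infty. \tag{1.2}$$

This constant is exact for the version of the event which allows unequal parameters after time $n$. For the event in (1.2), it cannot be lowered below $4/5$ of its value. Section 4 gives a numerical bound for bounded rvs.

## 2. MAIN RESULTS

Let $\{X_j\}$ be independent rvs, $S_k=X_1+\dots+X_k$ and $M_j(t)=Ee^{tX_j}$. In this section a prime denotes an independent copy. We write $\hat\nu(\theta)=\int e^{i\theta y}\nu(dy)$ and

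$$K(y,y')=e^{y+y'}\operatorname{sech}^2\frac{y-y'}2,\qquad G(\lambda)=e^{-\lambda}I_0(\lambda)=\frac1\pi\int_0^\pi e^{-\lambda(1-\cos\phi)}d\phi .$$

The function $G$ decreases from $G(0)=1$. It satisfies $e^{-\lambda}\le G(\lambda)\le\sqrt{\pi/(8\lambda)}$, and $G(\lambda)\sim(2\pi\lambda)^{-1/2}$ as $\lambda\to\infty$. Put $f_r(z)=\min(e^{-z},e^{rz})$ for $0\le r<\infty$, and $f_\infty(z)=e^{-z}1_{\{z\ge0\}}$.

**THEOREM 2.1.** *Let $t>0$ and $0\le r\le1$. Suppose that $M_j(t)\le m_j<\infty$ for $j\le n$, and that $\prod_{j=n+1}^kM_j((1+r)t)\le1$ for all $k>n$. Put*

$$d_j=\tfrac12\{1-m_j^{-2}EK(tX_j,tX_j')\},\qquad D=d_1+\dots+d_n .$$

*Then $D\ge0$ and*

$$P\{S_k\ge0\text{ for some }k\ge n\}\le G(r^2D)\prod_{j=1}^n m_j. \tag{2.1}$$

*Proof.* The measures $\nu_j(dy)=m_j^{-1}e^yP\{tX_j\in dy\}$ have mass at most 1. Condition on $S_n$, and apply Ville's maximal inequality to $e^{(1+r)t(S_k-S_n)}$ divided by its mean. The probability in (2.1) is then at most

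$$E\min(1,e^{(1+r)tS_n})=\Big(\prod_{j\le n} m_j\Big)\int f_r\,d(\nu_1*\dots*\nu_n). \tag{2.2}$$

Let $C$ be a standard Cauchy rv. Since $f_r(z)\le e^{-r|z|}=Ee^{irCz}$ and $x\le e^{-(1-x^2)/2}$, the last integral is at most

$$E\prod_{j\le n}|\hat\nu_j(rC)|\le E\exp\Big[-c_0-\int(1-\cos rCz)\,\Lambda(dz)\Big]. \tag{2.3}$$

Here $c_0=\frac12\sum_j(1-\nu_j(\mathbb R)^2)$, and $\Lambda$ is the image of $\frac12\sum_j\nu_j\otimes\nu_j$ under $(y,y')\mapsto y-y'$. Note that $D=c_0+\int\tanh^2(z/2)\Lambda(dz)\ge0$. We may assume $rD>0$.

Apply Jensen's inequality with the weights $c_0/D$ and $\tanh^2(z/2)\Lambda(dz)/D$. It bounds (2.3) by an average of $e^{-D}$, which is at most $G(r^2D)$, and of the numbers

$$E\exp\Big[-D\,\frac{1-\cos rCz}{\tanh^2(z/2)}\Big],\qquad z\ne0. \tag{2.4}$$

Modulo $2\pi$, the density of $rCz$ is the Poisson kernel with parameter $e^{-r|z|}$. Hence $\tan(rCz/2)$ has the law of $\tau C$, where $\tau=\tanh(r|z|/2)\ge r\tanh(|z|/2)$. Thus $1-\cos rCz$ has the law of

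$$\frac{2\tau^2C^2}{1+\tau^2C^2}\ \ge\ r^2\tanh^2(z/2)\,\frac{2C^2}{1+C^2}.$$

The last fraction has the law of $1-\cos\phi$ with $\phi$ uniform on $(0,\pi)$. So (2.4) is at most $G(r^2D)$. **Q.E.D.**

The use of Jensen's inequality above follows Esseen (1966). Bessel function bounds for concentration functions go back to Kanter (1976); see also Mattner and Roos (2007).

A sub-Gaussian rv may be degenerate. The next lemma shows that its $d_j$ is nevertheless bounded below.

**LEMMA 2.1.** *Let $w\ge0$. If $EY=0$ and $Ee^{sY}\le e^{ws^2}$ for $s=1/2$ and $s=1$, then*

$$d:=\tfrac12\{1-e^{-2w}EK(Y,Y')\}\ge e^{-3}(e^{-w}-e^{-3w/2}).$$

*Proof.* Put $R=e^{(Y-w)/2}$, $x=(ER)^2$ and $\mu=ER^2$. Then $x\le e^{-w/2}$, $\mu\le1$ and $E\log R=-w/2$. With $V=\min(R,R')$,

$$2d=1-\mu^2+E\Big[RR'\,\frac{R^2-R'^2}{R^2+R'^2}\Big]^2\ge1-\mu^2+E[(R-R')^2V^2].$$

Let $\lambda=e^{-3-w}$. From $z\ge1+\log z$ we have $V^2\ge\lambda(4+w+2\log V)$. Also,

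$$(R-R')^2\log V\ge(R-R')(R\log R'-R'\log R).$$

The RHS has mean $-\mu w-2ER\cdot E(R\log R)$. Jensen's inequality gives $E(R\log R)\le ER\,\log(\mu/ER)$, so this mean is at least $-\mu w+x\log x$. As $E(R-R')^2=2(\mu-x)$, we obtain

$$d\ge\tfrac12(1-\mu^2)+\lambda\,[4\mu-x(4+w-\log x)].$$

The function $x(4+w-\log x)$ increases on $(0,1]$. It is therefore at most $e^{-w/2}(4+3w/2)\le3+e^{-w/2}$. Finally $\frac12(1-\mu^2)\ge4\lambda(1-\mu)$, and so $d\ge\lambda(1-e^{-w/2})$. **Q.E.D.**

**THEOREM 2.2.** *Let the $X_j$ be independent and SG$(\alpha_j,\beta_j)$, with $\bar\alpha_n>0$. Let $\varepsilon>0$, $t=\varepsilon/(2\bar\alpha_n)$ and $0\le r\le1$. Assume that $t<\beta_j$ for $j\le n$, and that $(1+r)t<\beta_k$ and $(1+r)\bar\alpha_{nk}\le2\bar\alpha_n$ for $k>n$. Then*

$$P\Big\{\sup_{k\ge n}(\bar X_k-E\bar X_k)\ge\varepsilon\Big\}\le G\Big(\frac{r^2}{e^3}\sum_{j=1}^n\big(e^{-\alpha_jt^2}-e^{-3\alpha_jt^2/2}\big)\Big)\exp\Big[-\frac{n\varepsilon^2}{4\bar\alpha_n}\Big]. \tag{2.5}$$

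*Proof.* We may take $EX_j=0$. Chernoff's bound at $t/4$ gives $P\{S_k\ge k\varepsilon/2\}\le e^{-k\varepsilon t/16}$ for $k\ge n$. By the Borel–Cantelli lemma, the event in (2.5) agrees a.s. with $\{S_k\ge k\varepsilon$ for some $k\ge n\}$.

Apply Theorem 2.1 to the rvs $X_j-\varepsilon$, with $m_j=\exp(\alpha_jt^2-t\varepsilon)$. Its hypothesis holds because $(1+r)t\,\bar\alpha_{nk}\le\varepsilon$. Lemma 2.1, with $Y=tX_j$ and $w=\alpha_jt^2$, bounds $d_j$ from below. **Q.E.D.**

**COROLLARY 2.1.** *If the $X_j$ are independent and SG$(\alpha,\infty)$, and $\rho=e^{-\varepsilon^2/(4\alpha)}$, then for all $n\ge1$ and $\varepsilon>0$,*

$$P\Big\{\sup_{k\ge n}(\bar X_k-E\bar X_k)\ge\varepsilon\Big\}\le\frac{4.1\,\rho^n}{\sqrt{1+n\rho(1-\rho)}}. \tag{2.6}$$

*Proof.* Take $r=1$. Use $1-\sqrt\rho\ge(1-\rho)/2$, $G(\lambda)^{-2}\ge\max(1,8\lambda/\pi)$ and $1+\pi e^3/4<4.1^2$. **Q.E.D.**

**Remark 2.1.** For $r=0$, (2.5) is (1.1), and for every $r>0$ it is strictly better. Some margin is needed for a factor tending to zero. Let $X_j$ be $N(0,1)$ for $j\le n$ and $N(0,2)$ for $j>n$, and let $\varepsilon=x/\sqrt n$. As $n\to\infty$, the probability tends to $E\min(1,e^{x(Z-x)})\ge\frac12e^{-x^2/2}$, where $Z$ is standard normal.

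## 3. THE BEST POSSIBLE FACTOR

In this section the $X_j$ are independent, centred and SG$(\alpha_j,\infty)$, with $\alpha_j>0$. Fatou's lemma gives $EX_j^2\le2\alpha_j$. Put $A_k=\alpha_1+\dots+\alpha_k$ and $t=\varepsilon/(2\bar\alpha_n)$. For $0<r<\infty$ define

$$\mathcal E_r=\{S_k\ge n\varepsilon+(1+r)t(A_k-A_n)\text{ for some }k\ge n\},$$

and let $\mathcal E_\infty=\{S_n\ge n\varepsilon\}$. Theorem 1(d) of Howard et al. (2020) bounds $P(\mathcal E_r)$ by the RHS of (1.1). If $(1+r)\bar\alpha_{nk}\le2\bar\alpha_n$ for all $k>n$, then $\mathcal E_r$ a.s. contains the event in (1.1). If all $\alpha_j$ are equal, that event is a.s. $\mathcal E_1$.

For $u>0$ define $a>0$ by $4a\tanh a=u^2$, and put

$$H=4a,\qquad h=H/u=2\sqrt{a\coth a},\qquad p=\frac1{1+e^{2a}},\qquad v=H^2p(1-p).$$

We write $H(u)$, $h(u)$, etc. when needed. The functions $H$ and $h$ increase, $p$ decreases from $1/2$ to $0$, $h>2$, and $u=h(1-2p)$. As $u\to0$, $H\sim2u$ and $v\sim u^2$. As $u\to\infty$, $H\sim u^2$ and $p\sim e^{-u^2/2}$. Finally let

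$$\gamma_r(L)=\sum_{i\in\mathbb Z}f_r(iL)=\frac1{1-e^{-L}}+\frac1{e^{rL}-1},\qquad b_n(p)=\max_i\binom ni p^i(1-p)^{n-i}.$$

**THEOREM 3.1.** *Put $u_j=t\sqrt{2\alpha_j}$, $H_*=\max_{j\le n}H(u_j)$ and $B^2=\sum_{j\le n}v(u_j)$. As $B/(1+H_*)\to\infty$,*

$$P(\mathcal E_r)\le(1+o(1))\,\frac{H_*\gamma_r(H_*)}{\sqrt{2\pi}\,B}\exp\Big[-\frac{n\varepsilon^2}{4\bar\alpha_n}\Big],$$

*uniformly in $0<r\le\infty$, in $n$, $\varepsilon$ and the parameters, and in the laws of the $X_j$.*

Now let $u=\varepsilon/\sqrt{2\alpha}$. Let $\Pi_r(n,u)$ be the supremum of $P(\mathcal E_r)$ over all sequences with $\alpha_1=\dots=\alpha_n=\alpha$, the later parameters being free. Let $\Pi(n,u)$ be the supremum of $P\{\sup_{k\ge n}\bar X_k\ge\varepsilon\}$ when every $\alpha_j$ equals $\alpha$.

**THEOREM 3.2.** *Let $n$ and $u$ vary in any way such that $nu^2\to\infty$.*

*(i) For each fixed $0<r\le\infty$,*

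$$\Pi_r(n,u)\sim\gamma_r(H)\,b_n(p)\,e^{-nu^2/2}. \tag{3.1}$$

*(ii) With $r(u)=H(2u)/H(u)-1$,*

$$\frac{\gamma_{r(u)}(H)}{\gamma_1(H)}-o(1)\le\frac{\Pi(n,u)}{\Pi_1(n,u)}\le1 .$$

*The ratio on the left is at least $4/5$, and tends to 1 as $u\to0$ and as $u\to\infty$.*

Since $\gamma_1(H)=\coth2a$ and $p(1-p)=(2\cosh a)^{-2}$, this contains (1.2).

The extremal laws for $X_1,\dots,X_n$ are of the following type. Let $\xi_u=h(\eta-p)$, where $\eta$ is Bernoulli($p$). The inequality of Kearns and Saul (1998), proved by Berend and Kontorovich (2013), states that

$$Ee^{s(\eta-p)}\le\exp\frac{(1-2p)s^2}{4\log((1-p)/p)},\qquad s\in\mathbb R .$$

Equivalently, $Ee^{s\xi_u}\le e^{s^2/2}$. Direct calculation shows that equality holds at $s=u$, and that the density $e^{u\xi_u-u^2/2}$ turns $\eta$ into a Bernoulli($1-p$) rv.

We need three lemmas. The first says that, among laws attaining the Gaussian bound at $u$, $\xi_u$ has both the least tilted variance and the greatest lattice span.

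**LEMMA 3.1.** *Let $X$ be centred and SG$(1/2,\infty)$, with $Ee^{uX}=e^{u^2/2}$. Let $\tilde X$ have the law $e^{ux-u^2/2}P\{X\in dx\}$. Then*

*(a) $\operatorname{Var}\tilde X\ge h^2p(1-p)$;*

*(b) $X$ is not concentrated on a lattice $c+\ell\mathbb Z$ with $\ell>h$.*

*Proof.* The function $\Delta(s)=e^{s^2/2}-Ee^{sX}$ is nonnegative and $C^2$ on $[0,u]$, and smooth inside. Since $EX=0$ and $u$ is an interior minimum on $(0,\infty)$,

$$\Delta=\Delta'=0\quad\text{and}\quad\Delta''\ge0\qquad\text{at }s=0\text{ and }s=u. \tag{3.2}$$

(a) We use the classical argument for Chebyshev systems (Karlin and Studden, 1966). By (3.2), the functions $1,x,e^{ux},xe^{ux}$ have the same means under $X$ and $\xi_u$. By Rolle's theorem, a nontrivial combination of them has at most three zeros, counted with multiplicity. We can therefore add such a combination to $x^2e^{ux}$ to get a function $g$ with double zeros at both values of $\xi_u$.

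As $g''$ has at most two zeros, $g$ has no further zeros, and so $g\ge0$. Thus $Eg(X)\ge0=Eg(\xi_u)$, that is, $EX^2e^{uX}\ge E\xi_u^2e^{u\xi_u}$. This is (a).

(b) Suppose that $X$ lies on such a lattice. We shall use only the stated properties of $\Delta$ on $[0,u]$. They are preserved by the *reflection* which replaces $X$ by $u-\tilde X$, because it replaces $\Delta(s)$ by $e^{su-u^2/2}\Delta(u-s)$.

*Case 1: $[0,u]$ contains the midpoint of two adjacent lattice points $y$ and $y+\ell$.* Both $p_0=-y/\ell$ and $p_1=(y+\ell-u)/\ell$ are at most $1/2$, and $p_0+p_1=1-u/\ell>2p$. Reflection interchanges them, so we may assume $p<p_0\le1/2$.

If $p_0=1/2$, then $|X|\ge\ell/2>1$, contrary to $\Delta''(0)\ge0$. Otherwise $p_0=p(u_0)$ for some $u_0<u$. Put $s=u_0h(u_0)/\ell<u_0$. Outside $(y,y+\ell)$, the function $e^{sx}$ lies above the line through its values at $y$ and $y+\ell$. The centred law on these two points is that of $\ell\xi_{u_0}/h(u_0)$. Hence

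$$Ee^{sX}\ge Ee^{u_0\xi_{u_0}}=e^{u_0^2/2}>e^{s^2/2},$$

a contradiction.

*Case 2: $[0,u]\subset(y-\ell/2,\,y+\ell/2)$ for a lattice point $y$.* By reflection we may assume $y\le u/2$. Put $\kappa=u-y$ and $w=s-y$, so that $|w|<\kappa<\ell/2$ for $0<s<u$. Let

$$N(s)=E[(X-y)(X-y-\ell)e^{sX}]\ge0 .$$

The same expression for a standard normal rv is $N_0(s)=e^{s^2/2}\zeta(w)$, where $\zeta(w)=1+w(w-\ell)$. We have $N_0-N=(\frac d{ds}-y)(\frac d{ds}-y-\ell)\Delta$. So (3.2) gives

$$N\le N_0\text{ at }0\text{ and }u,\qquad\int_0^ue^{-sy}(N_0-N)\,ds=0. \tag{3.3}$$

In particular $\zeta(\kappa)\ge0$. Note that $\zeta$ decreases on $(-\infty,\ell/2)$.

Suppose first that $\kappa\le3/5$ or $\ell\ge25/12$. In the latter case $\zeta(3/4)\le0$, so $\kappa\le3/4$. The function $\chi(w)=w^2+5-2/(1+w^2)$ increases with $|w|$, and $\chi(3/5)<4$, $\chi(3/4)<(25/12)^2$. In both cases, therefore, $\chi(\kappa)<\ell^2$.

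Put $\Psi=(e^{-sy}\Delta)''$. Since $(x-y)^4-\ell^2(x-y)^2\ge0$ on the lattice, we have on $(0,u)$

$$\Psi''-\ell^2\Psi\le e^{s^2/2-sy}\,[w^4+6w^2+3-\ell^2(w^2+1)]=e^{s^2/2-sy}(1+w^2)(\chi(w)-\ell^2)<0 .$$

By (3.2), $\Psi$ is nonnegative at both ends and has integral zero. It thus has a nonpositive interior minimum. There $\Psi''-\ell^2\Psi\ge0$, a contradiction.

There remains the case $\kappa>3/5$, $\ell<25/12$. From $\tanh(25/48)<12/25$ we get $h(1)>25/12$. Hence $u<1$ and $y=u-\kappa<2/5$. It follows that $0<\zeta(w)<\zeta(-2/5)<2$ for $0\le s<u$, and so

$$\zeta^2\,(\log N_0)''=\zeta^2-2\zeta+4-\ell^2<0 .$$

Thus $N_0$ is strictly log-concave. By Hölder's inequality and the first part of (3.3),

$$N(s)\le N_0(0)^{1-s/u}N_0(u)^{s/u}<N_0(s),\qquad0<s<u .$$

This contradicts the second part of (3.3). **Q.E.D.**

**LEMMA 3.2.** *For each $0<\delta<1$ there are $c,\theta_0>0$ with the following property. For every $u>0$ and every centred SG$(u^2/2,\infty)$ rv $Y$, the measure $\nu(dy)=e^{y-u^2/2}P\{Y\in dy\}$ satisfies*

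$$1-|\hat\nu(\theta)|^2\ge c\,v\theta^2\qquad\text{if }|\theta|\,((1+\delta)H+\delta)\le2\pi, \tag{3.4}$$

$$1-|\hat\nu(\theta)|^2\ge(1-\delta)\,v\theta^2\qquad\text{if }|\theta|\,(1+H)\le\theta_0. \tag{3.5}$$

*Proof.* Take any sequence of triples $(u,Y,\theta)$ with $\theta>0$ in the range of (3.4); we suppress its index. Put $Q=(1-|\hat\nu(\theta)|^2)/(v\theta^2)$. It suffices to show that, along a subsequence, $\liminf Q>0$, with $\liminf Q\ge1$ if $\theta(1+H)\to0$. We pass to subsequences freely, and assume $u\to u_\infty\in[0,\infty]$ and $\theta\to\theta_\infty$. We use the identity

$$1-|\hat\nu(\theta)|^2=1-\nu(\mathbb R)^2+\iint(1-\cos\theta(y-y'))\,\nu(dy)\nu(dy'). \tag{3.6}$$

*Case $0<u_\infty<\infty$.* Both $EY^2$ and $Ee^{2Y}$ are bounded. So $Y$ converges in law to a centred SG$(u_\infty^2/2,\infty)$ rv, and $\nu$ converges weakly to the corresponding measure $\nu_\infty$. If $\nu_\infty(\mathbb R)<1$, both claims follow from (3.6).

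Otherwise Lemma 3.1 applies to the limit of $Y/u$. If $\theta_\infty=0$, Fatou's lemma and part (a) give $\liminf Q\ge1$. If $\theta_\infty>0$, then $2\pi/\theta_\infty>H(u_\infty)$, and part (b) gives $|\hat\nu_\infty(\theta_\infty)|<1$.

*Case $u_\infty=0$.* The measures $u^{-2}y^2P\{Y\in dy\}$ have mass at most 1. Let $\omega$ be their vague limit. The function $q(y)=(e^y-1-y)/y^2=\int_0^1(1-x)e^{xy}dx$ is strictly convex and vanishes at $-\infty$, and $q(y)/q(2y)\to0$ as $y\to+\infty$. The sub-Gaussian bound at $2s$ thus controls the right tails, and for every $s>0$,

$$\int q(sy)\,\omega(dy)=\lim\frac{Ee^{sY}-1}{s^2u^2}\le\frac12 .$$

If the inequality is strict at $s=1$, then $(1-\nu(\mathbb R))/u^2$ has a positive limit, and both claims follow. Otherwise the left side is convex in $s$ with an interior maximum, hence constant. This forces $\omega$ to be the unit mass at 0.

For any $I=[-\tau,\tau]$ we then have $P\{Y\in I\}\to1$, $E[Y^2;Y\in I]\sim u^2$ and $|E[Y;Y\in I]|\le u^2/\tau$. Hence $\frac12E[(Y-Y')^2;\,Y,Y'\in I]\sim u^2\sim v$, where $Y'$ is an independent copy of $Y$. Restrict the integral in (3.6) to $I\times I$, pass to the limit, and let $\tau\downarrow0$. Since $\theta$ is bounded, this gives $\liminf Q\ge1$.

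*Case $u_\infty=\infty$.* Let $R=u^{3/2}$, $I=[-R,R]$ and $J=u^2+I$. Uniformly in $Y$,

$$\nu(J^c)\le2e^{-u/2},\qquad\nu(I)\ge(1-o(1))\,e^{-u^2/2}. \tag{3.7}$$

The first bound follows from $\int e^{s(y-u^2)}\nu(dy)\le e^{u^2s^2/2}$ with $s=\pm u^{-1/2}$. For the second, use $e^y\ge1+y$, $EY=0$ and $Ee^{Y/\sqrt u}\le e^{u/2}$ to get

$$E[e^Y;Y\in I]\ge1-E[1+Y;Y>R]-e^{-R}\ge1-(1+R)e^{-u/2}-e^{-R}.$$

Let $\theta u^2\to\vartheta\in[0,2\pi)$. We have $v\theta^2\sim(\theta u^2)^2e^{-u^2/2}\to0$. So $Q\to\infty$ if $\lim\nu(\mathbb R)<1$. If $\nu(\mathbb R)\to1$, restrict the integral in (3.6) to $(I\times J)\cup(J\times I)$. This gives $\liminf Q\ge2(1-\cos\vartheta)/\vartheta^2>0$, the fraction being read as 1 at $\vartheta=0$. **Q.E.D.**

The next lemma rests on a majorant of Beurling type. Graham and Vaaler (1981) constructed it for $r=1$ and $r=\infty$, and we adapt their construction.

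**LEMMA 3.3.** *For every finite measure $\nu$, every $L>0$ and $0<r\le\infty$,*

$$\int f_r\,d\nu\le\frac{L\gamma_r(L)}{2\pi}\int_{|\theta|\le2\pi/L}|\hat\nu(\theta)|\,d\theta .$$

*Proof.* It suffices to treat $r<\infty$. Put

$$W_\lambda(x)=\sum_{j\ge1}e^{-\lambda j}\Big[\frac1{(x-j)^2}-\frac\lambda{x-j}+\frac\lambda x\Big],\qquad F(x)=\frac{\sin^2\pi x}{\pi^2}\Big[\frac1{x^2}+W_L(x)+W_{rL}(-x)\Big].$$

Let $\psi(z)=z/(e^z-1)$. This function is convex and decreasing, and $\psi(-z)=\psi(z)+z$. Expanding it in geometric series, we find for $0<x<1$ that $\int_{\mathbb R}e^{xz}\psi(z)dz=\pi^2/\sin^2\pi x$, and that

$$W_\lambda(x)=\int_0^\infty e^{xz}\psi(\lambda+z)dz+\frac{\psi(\lambda)}x,\qquad W_\lambda(-x)=\int_0^\infty e^{-xz}[\psi(\lambda+z)-\psi(\lambda)]dz .$$

Therefore

$$F(x)-e^{-Lx}=\frac{\sin^2\pi x}{\pi^2}\int_0^\infty e^{-xz}\big[z+\psi(rL+z)-\psi(rL)+\psi(L)-\psi(L-z)\big]dz .$$

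This extends to all $x>0$ by analytic continuation. By convexity, the bracket is at least $z+\psi(z)-\psi(-z)=0$. Interchanging $L$ and $rL$ deals with $x<0$. Hence $F(x)\ge f_r(Lx)$ everywhere.

The functions $s_j(x)=\sin\pi(x-j)/(\pi(x-j))$ are orthonormal, with spectrum in $[-\pi,\pi]$. Now $F$ is $\sum_jf_r(jL)s_j^2$ plus an absolutely summable combination of the products $s_0s_j$, $j\ne0$. So $F$ is integrable, its Fourier transform vanishes outside $[-2\pi,2\pi]$, and that transform is bounded by $\int F=\gamma_r(L)$. Apply Fourier inversion to $\int F(z/L)\nu(dz)$. **Q.E.D.**

*Proof of Theorem 3.1.* Let $\nu_j(dy)=e^{y-u_j^2/2}P\{tX_j\in dy\}$. For $r<\infty$, apply Ville's inequality to the supermartingale $\exp[\lambda(S_k-S_n)-\lambda^2(A_k-A_n)]$ with $\lambda=(1+r)t$. As in (2.2),

$$P(\mathcal E_r)\le e^{-n\varepsilon^2/(4\bar\alpha_n)}\int f_r(z-tn\varepsilon)\,(\nu_1*\dots*\nu_n)(dz). \tag{3.8}$$

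For $r=\infty$ this is an identity.

Fix $\delta$, and use Lemma 3.3 with $L=(1+\delta)H_*+\delta$. We have $L\gamma_r(L)=L+\psi(L)+\psi(rL)/r$ and $H_*\gamma_r(H_*)\ge\max(1,H_*)$. Hence $L\gamma_r(L)\le(1+2\delta)H_*\gamma_r(H_*)$. By Lemma 3.2,

$$\int_{|\theta|\le2\pi/L}\prod_j|\hat\nu_j(\theta)|\,d\theta\le\int_{\mathbb R}e^{-(1-\delta)B^2\theta^2/2}d\theta+\int_{|\theta|>\theta_0/(1+H_*)}e^{-cB^2\theta^2/2}d\theta .$$

The RHS is $\sqrt{2\pi}\,B^{-1}[(1-\delta)^{-1/2}+o(1)]$. As $\delta$ is arbitrary, the theorem follows. **Q.E.D.**

*Proof of Theorem 3.2.* Take $\alpha=1/2$, so that $t=\varepsilon=u$. Passing to subsequences, assume that $u$ and $np$ converge in $[0,\infty]$.

*Upper bound.* If $np\to\infty$, then $nu^2\to\infty$ implies $B/(1+H)\to\infty$. Also $b_n(p)\sim H/(\sqrt{2\pi}B)$, so Theorem 3.1 gives the upper bound in (3.1).

Now let $np\to\lambda<\infty$. Then $u\to\infty$, $\gamma_r(H)\to1$, and $b_n(p)$ tends to the largest atom $b$ of the Poisson($\lambda$) law. We must show that the integral in (3.8) is at most $b+o(1)$. This is trivial if $\lambda=0$, so let $\lambda>0$.

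Make each $\nu_j$ a probability measure by adding an atom at $u^2$; this only increases the integral. By (3.7), eventually $\nu_j(J)\ge1/2$ and $\nu_j(I)\ge p_*/2$ for all $j$, for some $p_*\sim2p$. A rv with law $\nu_j$ can therefore be generated by tossing a fair coin. On tails it is drawn from a residual law. On heads it is $(1-\eta_j)U_j+\eta_jV_j$, where $U_j\in J$, $V_j\in I$, and $\eta_j$ is an independent Bernoulli($p_*$) rv.

Condition on everything except the $\eta_j$, and let $N$ be the sum of the $\eta_j$ over the heads. The conditional law of $N$ tends in probability to Poisson($\lambda$). The argument of $f_r$ is within $2u^{3/2}N$ of $z_0-Nu^2$, where $z_0$ is fixed by the conditioning. For fixed $m$, therefore, $f_r$ is uniformly $o(1)$ for all values $N\le m$, with at most one exception. Since $f_r\le1$, letting $m\to\infty$ gives the claim.

*Lower bound.* We perturb $\xi_u$ so that $nu$ is a possible value of $S_n$. Let $m=\lfloor np\rfloor$, and let primes now denote quantities attached to a number $u'\le u$. We choose $u'$ so that

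$$h'(1-p'-m/n)=u,\qquad p\le p'\le2p-m/n. \tag{3.9}$$

Eventually $2p-m/n<1/2$, since either $p\to0$, or $u$ is bounded and $1/n=o(1/2-p)$. The left side of the equation is at least $u$ at $p'=p$ and at most $u$ at $p'=2p-m/n$. So a solution exists, and it satisfies $|np'-m|\le2$.

If $u$ is bounded, $p'-p\le1/n$ gives $p'\sim p$ and $H'\sim H$. If $u\to\infty$, (3.9) gives $h'/h=1+O(p)$. Then $a-a'\to0$, and again $p'\sim p$.

Let $X_1,\dots,X_n$ be iid copies of $\xi_{u'}$, and let $N$ count the negative ones. Then $S_n=nu+(m-N)h'$. Write $b'(\cdot)$ for the Binomial($n,p'$) probabilities. Tilting at $u'$ gives

$$P\{S_n=nu+ih'\}=b'(m-i)\,e^{nu'^2/2-nuu'-iH'}\ge b'(m-i)\,e^{-nu^2/2-iH'}. \tag{3.10}$$

If $u\to\infty$, the term $i=0$ proves the lower bounds in both (i) and (ii). Indeed $\gamma_r(H)\to1$, and $b'(m)\sim b_n(p)$ by the local normal or the Poisson limit theorem.

Let $u$ be bounded, and fix $T>0$. Uniformly for $|i|\le T/H=o(\sqrt n)$, we have $b'(m-i)\sim b_n(p)$ and $i(H-H')\to0$. If $i\ge0$, the event $\mathcal E_r$ occurs at time $n$. To use $i<0$ when $r<\infty$, take the later $X_j$ to be $N(0,\sigma^2)$, with $\alpha_j=\sigma^2/2$. As $\sigma\to0$ with $n$ and $u$ fixed, the conditional probability of $\mathcal E_r$ tends to the Brownian line-crossing probability

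$$e^{-(1+r)u|i|h'}\ge e^{-(1+r)|i|H}.$$

Hence

$$\frac{\Pi_r(n,u)}{b_n(p)e^{-nu^2/2}}\ge(1-o(1))\sum_{|i|\le T/H}f_r(iH)\ge(1-o(1))(1-e^{-T}-e^{-rT})\,\gamma_r(H). \tag{3.11}$$

Letting $T\to\infty$ completes the proof of (i).

For (ii), clearly $\Pi\le\Pi_1$. Take the later $X_j$ to be copies of $\xi_{2u}$. Then $X_j-u=\pm h(2u)/2$ and $Ee^{2u(X_j-u)}=1$. The simple random walk with these steps reaches the level $|i|h(2u)\ge|i|h'$ with probability $e^{-|i|H(2u)}$. So (3.11) holds for $\Pi$, with $r=r(u)\ge1$.

Finally, $h^2-u^2=8a/\sinh2a$ is decreasing, so $h(2u)^2\le h^2+3u^2$. This gives $r(u)-1\le3u^2/h^2\le3H^2/16$. For $r=r(u)$, therefore,

$$1-\frac{\gamma_r(H)}{\gamma_1(H)}=\frac{1-e^{-(r-1)H}}{(e^H+1)(1-e^{-rH})}\le\min\Big\{\frac1{e^H+1},\frac{3H^2}{32}\Big\}\le\frac15 .$$

The minimum tends to 0 as $u\to0$ and as $u\to\infty$. **Q.E.D.**

**COROLLARY 3.1.** *The RHS of (2.6) is within an absolute constant factor of $\Pi(n,u)$, for all $n$ and $\varepsilon$.*

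*Proof.* For large $nu^2$, use Theorem 3.2 together with $b_n(p)\ge c(1+np)^{-1/2}$ and $p\tanh^2(H/2)\le C\rho(1-\rho)$, where $c$ and $C$ are absolute constants. For bounded $nu^2$, use normal rvs. **Q.E.D.**

**Remark 3.1.** The case $r=\infty$ of (3.1) gives the asymptotically exact form of the fixed-time Chernoff–Hoeffding bound for independent SG$(\alpha,\infty)$ rvs:

$$\sup P\{\bar X_n-E\bar X_n\ge\varepsilon\}\sim\frac{b_n(p)}{1-e^{-H}}\,e^{-nu^2/2},\qquad nu^2\to\infty .$$

**Remark 3.2.** We have not determined the exact asymptotic constant of $\Pi(n,u)$ for fixed $u$. Also, Lemma 3.2 is proved by compactness, so it gives no rate for the $o(1)$ terms.

## 4. THE UNIFORMLY BOUNDED CASE

For bounded rvs and small $\varepsilon$, the loss $e^{-3}$ in Lemma 2.1 can be avoided.

**THEOREM 4.1.** *Let the $X_j$ be independent, with values in $[0,1]$. Put $w=2\varepsilon^2$ and*

$$d=\tfrac14(2-e^{-w}-e^{-2w}+e^{7w}-e^{8w})=\varepsilon^2-10\varepsilon^4+O(\varepsilon^6).$$

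*If $d\ge0$, then for every $n\ge1$,*

$$P\Big\{\sup_{k\ge n}|\bar X_k-E\bar X_k|\ge\varepsilon\Big\}\le2\,G(nd)\,e^{-2n\varepsilon^2}. \tag{4.1}$$

*Proof.* Let $Y=4\varepsilon(X_j-EX_j)$. By Hoeffding (1963), $Ee^{sY}\le e^{ws^2}$ for all real $s$. Put $g(z)=(1+\tau)^2$, where $\tau=\tanh(z/2)$. Then $K(y,y')=e^{2y'}g(y-y')$ and $e^{2y}g(-y)=g(y)$. Moreover,

$$e^zg''(z)=\tfrac12(1+\tau)^3(1-3\tau)\le\tfrac12 .$$

So $g(z)-e^{-z}/2$ is concave, and Jensen's inequality gives

$$Eg(Y-y)\le g(-y)+\tfrac12e^y(e^w-1),\qquad y\in\mathbb R .$$

Let $Y'$ be an independent copy of $Y$. Using the last inequality first with $y=Y'$ and then with $y=0$, we get

$$EK(Y,Y')\le1+\tfrac12(e^w-1)(1+e^{9w}).$$

Thus $d_j\ge d$ in the proof of Theorem 2.2, where now $\alpha_j=1/8$ and $r=1$. Apply that proof to both $\{X_j\}$ and $\{-X_j\}$. **Q.E.D.**

**Remark 4.1.** Chandra and Ghosal (1997, Remark 2.2) ask how large $n$ must be for the left side of (4.1) to fall below $0.001$ when $\varepsilon=0.01$. For iid Bernoulli rvs they obtain $38002$. At $n=31000$ we have $nd>3$, $G(3)<0.244$ and $e^{-6.2}<0.00203$. So $31000$ suffices, for all independent rvs with values in $[0,1]$.
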